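# The Elo algorithm at large skill variance: a cube-root lower bound and scaling limits for large leagues

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian skills of variance $v$, the linearized model of the Elo algorithm predicts convergence after order $\sqrt v$ games per team, and a steady-state mean-square deviation (MSD) per team that stays bounded as $v$ grows. We show that both predictions fail for large $v$ and determine what replaces them. We assume Bradley–Terry outcomes, uniformly random pairings, zero initial ratings and no home-field advantage.

For any number of teams and any bounded step-size rule, even one that knows the true skills, removing a fixed fraction of the initial MSD takes $\Omega(v^{3/2})$ games per team. For a fixed step size $\beta\in(0,4)$, with the number of teams sent to infinity first, this time scale is sharp, and we identify the limit on each side of it. At large times well below it, the ratings spread as the cube root of time and have a parabolic density. Well beyond it, they equal the true skills multiplied by a constant $\Lambda(\beta)\ge 1+3\beta/(2\pi^2)$, up to an error $o(\sqrt v)$. The MSD per team is then asymptotic to $(\Lambda-1)^2v$, and the time-averaged loss to $\Lambda$ times its minimum.

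## 1. Introduction

The Elo algorithm [1] stores one number per team. After each game it moves that number by a step size $\beta$ times the difference between the result and its forecast. Choosing $\beta$ requires knowing how fast the ratings settle and how accurate they then are.

Zanco, Szczecinski, Kuhn and Seara [2] address both questions for round-robin tournaments with Gaussian skills of variance $v$. They expand the loss to second order and average its curvature over the skills. This gives time constants, a steady-state MSD, a condition for improvement over the initialization, and a step-size formula. The model fits volleyball seasons with $1.2\le v\le3.7$, and it is developed further in [3]. It is also stated for large $v$, which [2] associates with international competitions. Rules for adjusting the step size are left there as future work.

Existing rigorous results do not settle the large-$v$ regime. Jabin and Junca [4] study a deterministic small-step limit, and Aldous [5] proves convergence to a stationary law. Olesker-Taylor and Zanetti [6] bound the convergence time and error of a projected variant, with constants exponential in the largest skill. Cortez and Tossounian [7] bound the stationary mean absolute error by $C\sqrt\beta$ for small $\beta$, with $C$ depending on the largest skill. Both [6] and [7] note that the ratings are biased, and both bound the bias only from above. Nozawa [8] finds the order of the rating spread under rating-based matching, for bounded skills.

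The exponent $1/3$ has appeared in related problems. Liu et al. [9] derive it for softmax gradient flow under the ansatz that the learned parameters stay proportional to the true ones. Kühn et al. [10] obtain it from a boundary-layer analysis of online softmax classification. It also occurs in online logistic regression [11] and in the highest Elo rating reachable with rigged games [12]. In our problem the proportionality ansatz fails during the transient phase, and the update noise changes the final scale of the ratings.

In the setting of [2], without home-field advantage and without linearizing the algorithm, we

i) prove a lower bound of order $v^{3/2}$ on the number of games per team, for every league size and every bounded step-size rule;

ii) find the transient and steady-state limits of the ratings as $v\to\infty$, for an infinite league and fixed $\beta\in(0,4)$;

iii) obtain the leading term of the time-averaged loss in these two limits; and

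iv) deduce how far the design guidelines of [2] extend.

Our method compares the ratings with a system in local equilibrium, as in Yau's approach to hydrodynamic limits [13]. We measure the distance by a quadratic coupling in the style of Tanaka [14]. The non-expansiveness of the Elo update under a common sequence of games is known [5]–[7].

Section 2 states the problem and Section 3 gives the analysis. Section 4 draws the consequences for design, and Section 5 concludes. Auxiliary proofs are in the appendices.

A prime marks an independent copy, and $\partial$ denotes a derivative. The variable $Z$ is an independent standard logistic variable, so $EZ^2=\pi^2/3$. The operator $E'$ averages only over primed variables and $Z$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. We write $\|\cdot\|_n$ for the $L^n$ norm of a random variable. Positive constants $c,C$ do not depend on $v$ or on time. Table 1 lists the main symbols.

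**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $M$, $k$, $t=2k/M$ | teams, games, games per team |
| $\theta^*=\sqrt v\,\xi$ | true skill, with $\xi$ standard Gaussian |
| $X_t$ | rating of one team in the infinite league |
| $u$, $\mu_\lambda$, $\omega_\lambda$ | local fluctuation, its equilibrium law and variance |
| $A$, $W$, $p$ | scale of the comparison profile, its shape, the density of $W$ |
| $D$, $\Gamma$ | deviation from the comparison system and its dissipation |
| $\Lambda$ | steady-state inflation factor |

## 2. Problem statement

### 2.1. Rating model and algorithm

There are $M\ge2$ teams with skills $\boldsymbol\theta^*=\sqrt v\,\boldsymbol\xi$, where $\boldsymbol\xi$ is a standard Gaussian vector. Each game is played by an independent, uniformly chosen ordered pair of distinct teams. The vector $\boldsymbol x_k$ has entries $+1$ and $-1$ at these teams and $0$ elsewhere. Put $z_k^*=\boldsymbol x_k^{\mathsf T}\boldsymbol\theta^*$ and $z_k=\boldsymbol x_k^{\mathsf T}\boldsymbol\theta_k$. The outcome $y_k\in\{0,1\}$ equals $1$ with probability $\sigma(z_k^*)$, where $\sigma(z)=1/(1+e^{-z})$. The ratings obey

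$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k+\beta_k[y_k-\sigma(z_k)]\boldsymbol x_k,\qquad \boldsymbol\theta_0=\boldsymbol 0. \tag{1}$$

A *step-size rule bounded by $B$* is any choice of $\beta_k\in[0,B]$ made before $y_k$ is drawn. It may depend on the past, on $\boldsymbol x_k$ and on $\boldsymbol\theta^*$.

The MSD and the mean loss are

$$\bar d_k=E|\boldsymbol\theta_k-\boldsymbol\theta^*|^2,\qquad \bar\ell_k=-E[y_k\ln\sigma(z_k)+(1-y_k)\ln\sigma(-z_k)].$$

Let $\mathcal L=\partial\sigma$, and let $\mathcal H(z)$ be the entropy of a Bernoulli variable with mean $\sigma(z)$. Then $\partial\mathcal H=-z\mathcal L$, so $\int\mathcal H=\pi^2/3$. The loss of the true skills is therefore

$$\bar\ell_{\min}=E\mathcal H(z_k^*)\sim\frac{\pi^{3/2}}{6\sqrt v}\qquad(v\to\infty). \tag{2}$$

We use throughout that $\mathcal L(z)\le\min(1/4,e^{-|z|})$ and $|\partial\mathcal L|\le\mathcal L$. In particular, $\mathcal L(b+\delta)\ge\mathcal L(b)e^{-|\delta|}$ and

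$$\tfrac12\mathcal L(b)\min(1,|\delta|)\le|\sigma(b+\delta)-\sigma(b)|\le\tfrac14|\delta|. \tag{3}$$

### 2.2. Predictions of the linearized model

Put $h_1=1/(4\sqrt{v+1})$ and $h_2=1/(16\sqrt{2v+1})$. For large $M$, the model of [2] predicts unbiased limiting ratings, a time constant of $4\sqrt{v+1}/\beta$ games per team, and

$$\frac{\bar d_\infty}{M}\approx\frac{\beta}{2(1-\beta h_2/h_1)}. \tag{4}$$

Its condition for $\bar d_\infty<\bar d_0$ and its recommended step size for $k$ games are

$$\beta<\Big[\frac{1-1/M}{2v}+\frac{h_2}{h_1}\Big]^{-1},\qquad \beta_{\mathrm o,k}=\frac12\Big[\frac{1-1/M}{2v}+\frac{h_2}{h_1}+\frac{2h_2(k-1)}{M-1}\Big]^{-1}. \tag{5}$$

The first bound tends to $4\sqrt2$ as $v\to\infty$.

### 2.3. The infinite league

For a constant step size $\beta$, define a process $(\xi,X_t)$ with $X_0=0$ as follows. At rate one, the team meets an independent copy $(\xi',X_t')$, and its rating jumps by $\beta J$, where

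$$J=y-\sigma(z),\qquad y=\mathbf 1\{\sqrt v(\xi-\xi')>Z\},\qquad z=X_t-X_t'. \tag{6}$$

Let $d(t)=E(X_t-\theta^*)^2$, and let $\ell(t)$ be the mean loss of such a game. For fixed $v$ and $t$, and $k=\lfloor Mt/2\rfloor$,

$$\bar d_k/M\to d(t),\qquad \bar\ell_k\to\ell(t),\qquad E|\boldsymbol\theta_k|^2/M\to EX_t^2\qquad(M\to\infty). \tag{7}$$

This follows from the usual interaction-graph argument [15]. Traced backwards, the games that influence two given teams form disjoint trees with probability tending to one. These trees converge to independent Yule trees, and running (1) on a Yule tree gives (6). Uniform integrability holds because $|\theta_{k,m}|$ is at most $\beta$ times a binomial variable of mean at most $t$.

The law of $(\xi,X_t)$ is invariant under a change of sign. Exchanging the two teams and replacing $Z$ by $-Z$ changes $J$ to $-J$.

## 3. Proposed analysis

We first prove the lower bound. From Section 3.2 onwards we fix $\beta\in(0,4)$ and work in the infinite league.

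### 3.1. Lower bound for bounded step-size rules

**Theorem 1.** *Let $M\ge2$, $v>0$ and $k\ge1$. Put $t=2k/M$ and $R=[B(1+B)^2t]^{1/3}$. Every step-size rule bounded by $B>0$ satisfies*

$$\bar d_k\ge M\big(\sqrt v-3R\big)_+^2. \tag{8}$$

*If $R\le\sqrt v$, it also satisfies*

$$E|\boldsymbol\theta_k|^2\le6MR^2,\qquad \bar\ell_k\ge0.3\Big(\frac1{20R+2}-\frac1M\Big). \tag{9}$$

*Proof.* We may assume $R\le\sqrt v$. We compare the ratings with the shrunken skills $R\boldsymbol\xi$.

Consider one game, oriented so that $z^*\ge0$. Put $r=Rz^*/\sqrt v\in[0,z^*]$ and $g=\sigma(z^*)-\sigma(z)$. The conditional mean increment of $|\boldsymbol\theta-R\boldsymbol\xi|^2$ is

$$2\beta_k\big[g(z-r)+\beta_kg^2+\beta_k\mathcal L(z^*)\big].$$

If $g\le0$, then $z\ge r$ and $|g|\le e^{-r}$, so $g(z-r)+Bg^2\le Be^{-r}$.

If $g>0$, then $g\le\min(1,e^{-z})$. Hence $g(z-r)+Bg^2$ is at most $1+B$, and also at most $e^{-z}(z-r+B)_+\le e^{B-r}$.

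In both cases the bracket is at most

$$\Psi(r)=\min(1+B,e^{B-r})+Be^{-r},\qquad\text{where}\quad\int_0^\infty\Psi\le(1+B)^2.$$

The density of $r$ is at most $1/(\sqrt\pi R)$. Summing over the games gives

$$\frac1ME|\boldsymbol\theta_k-R\boldsymbol\xi|^2\le R^2+\frac{B(1+B)^2t}{R}=2R^2.$$

The triangle inequality now gives (8) and the first part of (9).

By Markov's inequality, the expected fraction of ratings in $(-5R,5R)$ is at least $3/4$. Cover this interval by at most $10R+1$ unit cells. By Cauchy–Schwarz, two independent uniform indices have ratings in the same cell with probability at least $(3/4)^2/(10R+1)$. Thus $\Pr\{|z_k|\le1\}\ge(20R+2)^{-1}-M^{-1}$. On this event the loss is at least $\ln(1+e^{-1})>0.3$. ∎

### 3.2. Local equilibrium

When the ratings are widely spread, only games between neighbors matter, and the density of a team's neighbors is nearly constant. Suppose that the centers of the ratings are locally $\lambda$ times the skills, and let $u$ be the deviation of a rating from its center. Against an opponent whose center is lower by $a$, the update is $\beta Q$, where

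$$Q=\mathbf 1\{a>\lambda Z\}-\sigma(a+u-u').$$

The value $\lambda=0$ corresponds to deterministic outcomes.

This motivates a definition. For $\lambda\ge0$, the *local process* $u_t$ jumps by $\beta Q$ with intensity $da$ on $\mathbb R$, where $u'$ is an independent copy of $u_t$.

Put $V=\lambda Z+u-u'$ and $b=a+u-u'$, so that $Q=\mathbf 1\{b>V\}-\sigma(b)$. Evaluating at $V=0$ and differentiating in $V$ gives

$$\int Q\,da=-V,\qquad \int Q^2da=\psi(V),\qquad \psi(x)=2\ln\big(2\cosh\tfrac x2\big)-1. \tag{10}$$

The drift of a centered local process is therefore exactly $-\beta u$.

**Lemma 1.** *The local process has a unique centered invariant law $\mu_\lambda$ of finite variance. This law is symmetric and has all moments. Its variance satisfies*

$$2\omega_\lambda=\beta E\psi(V). \tag{11}$$

*Moreover, there is $\Lambda>1$ with*

$$\Lambda^2=1+6\omega_\Lambda/\pi^2. \tag{12}$$

The proof is in Appendix A. We fix a root $\Lambda$ of (12); Theorem 3 will show that it is unique. We also put

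$$\gamma=\pi^2/6+\omega_0.$$

### 3.3. Comparison with a system in local equilibrium

We compare $X_t$ with $A_tW+u_t$. Here $W$ is the increasing odd function of $\xi$ that has density $p$, and $u_t$ has law $\mu_\lambda$. There are two cases.

| Case | $\lambda$ | $p(x)$ | $A_t$ | Starting time |
|---|---|---|---|---|
| (T), transient | $0$ | $\frac34(1-x^2)_+$ | $(\frac92\beta\gamma t)^{1/3}$ | when $A_t=1$ |
| (S), steady state | $\Lambda$ | $\phi(x)$ | $\Lambda\sqrt v$ | $0$ |

Put $\Pi=\omega_\lambda+(1-\lambda^2)\pi^2/6$. It equals $\gamma$ in case (T) and $0$ in case (S). In both cases,

$$W\frac{dA}{dt}=-\beta\Pi A^{-2}\partial p(W). \tag{13}$$

Write $w=AW$, and let $\rho(x)=p(x/A)/A$ be its density. Start $u$ with law $\mu_\lambda$, independently of $(\xi,X)$, and let it jump in two ways.

- When $X$ plays a copy $(\xi',X',u')$, the variable $u$ jumps by $\beta Q$ with probability $\min\{1,p(W)/p(W')\}$. This jump uses $a=w-w'$ and the same $Z$ as the game.
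- In addition, $u$ alone jumps by $\beta Q$ with intensity $[\rho(w)-\rho(w-a)]_+\,da$, using a fresh $Z$ and a fresh $u'\sim\mu_\lambda$.

The joint process is constructed by Picard iteration on the opponent's process, as in Appendix A. Suppose the opponent's $u'$ has law $\mu_\lambda$ and is independent of $\xi'$. The two intensities then add up to $\rho(w)\,da$. Given $\xi$, the process $u$ is therefore a deterministic time change of the stationary local process. This property passes through the iteration, so **$u_t$ has law $\mu_\lambda$ and is independent of $\xi$ at all times.** The law of $(\xi,X_t,u_t)$ also remains invariant under a change of sign.

Define

$$D=X-w-u,\qquad \delta=D-D'=z-b,\qquad g=\sigma(z)-\sigma(b),\qquad \Gamma=E[\delta g].$$

By (3), $\Gamma\ge4Eg^2$. We have $J-Q=\chi-g$, where $\chi=y-\mathbf 1\{a>\lambda Z\}$. In case (S), $\chi=0$. In case (T),

$$E|\chi|\le Cv^{-1/2},\qquad |E'\chi|=|E'\Phi(\xi-Z/\sqrt v)-\Phi(\xi)|\le Cv^{-1}. \tag{14}$$

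**Lemma 2.** *Let $c_0=\beta(4-\beta)/8$. For every $\epsilon>0$ there is $N_\epsilon\ge1$ such that*

$$\frac{d}{dt}\|D\|_2^2\le-c_0\Gamma+\frac{\epsilon}{A^2}\big(\|D\|_2+A\big) \tag{15}$$

*whenever $A\ge N_\epsilon$ and, in case (T), $\sqrt v\ge N_\epsilon A$.*

*Proof. Step 1: the drift.* Let $F$ be the distribution function of $w$. Since $u'$ and $w'$ are independent,

$$E'Q=E'\big[F(w-\lambda Z)-F(w+u-u'-Z)\big].$$

The second-order Taylor expansion of $F(w+x)$ has remainder

$$A^{-2}x^2\int_0^1(1-s)\big[\partial p(W+sx/A)-\partial p(W)\big]ds.$$

The density $p$ is Lipschitz, $\partial p$ is continuous almost everywhere, and $u,Z$ have fourth moments. By dominated convergence,

$$E'Q=-\rho(w)u-A^{-2}\Pi\,\partial p(W)-\tfrac12A^{-2}f+\mathcal R,$$

where $f=\partial p(W)(u^2-\omega_\lambda)$ and $\|\mathcal R\|_2=o(A^{-2})$.

The drift of $u$ is $-\beta\rho(w)u$, and the drift of $w$ is given by (13). These cancel the first two terms of $\beta E'Q$. The drift of $D$ is therefore

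$$\beta\big[E'(\chi-g)-\tfrac12A^{-2}f+\mathcal R\big].$$

*Step 2: the squared jumps.* A shared jump contributes $\beta^2(J-Q)^2$. A jump of $X$ alone contributes $\beta^2J^2\le\beta^2[(J-Q)^2+2|Q|]$. A jump of $u$ alone contributes at most $\beta^2|Q|$.

The unshared jumps have intensity $|\rho(w)-\rho(w-a)|\,da\le CA^{-2}|a|\,da$. Also $\int|aQ|\,da\le C[1+Z^2+(u-u')^2]$ and $(J-Q)^2\le g^2+3|\chi|$. The mean rate of squared jumps is thus at most

$$\beta^2\big(\Gamma/4+3E|\chi|\big)+CA^{-2}.$$

By antisymmetry, $2E[Dg]=\Gamma$. Steps 1 and 2 give

$$\frac d{dt}\|D\|_2^2\le-2c_0\Gamma+\frac{\beta}{A^2}|E[Df]|+2\beta\|D\|_2\,\|E'\chi+\mathcal R\|_2+CE|\chi|+\frac C{A^2}. \tag{16}$$

*Step 3: the term $E[Df]$.* Fix $\eta>0$. Approximate $f$ within $\eta$ in $L^2$ by a product $f_1(W)f_2(u)$ of bounded functions. Choose $f_1$ with compact support in $\{p>0\}$. Choose $f_2$ with mean zero and support in some $[-n,n]$ of positive $\mu_\lambda$-measure. Put

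$$G=\{|a|\le1,\ |u|\le n,\ |u'|\le n\},\qquad m(W)=\Pr\{|a|\le1,\ |u'|\le n\mid W\}.$$

For large $A$, we have $m\ge c_\eta/A$ on the support of $f_1$. Moreover,

$$E[Df_1f_2]=E\big[Df_1f_2\mathbf 1_G/m\big]=E\big[\delta f_1f_2\mathbf 1_G/m\big].$$

The second equality holds because $f_2(u)$ is centered and independent of $(W,W',u',X')$.

On $G$ we have $|b|\le2n+1$, so (3) gives $|\delta|\le1+C_\eta\delta g$. Since $\Pr(G)\le C/A$,

$$|E[Df]|\le\eta\|D\|_2+C_\eta(1+A\Gamma).$$

Insert this bound and (14) into (16). Taking $\eta$ small and then $N_\epsilon$ large proves (15). ∎

### 3.4. Transient behavior of the ratings

**Theorem 2.** *Fix $\beta\in(0,4)$. In the infinite league, if $t\to\infty$ and $t/v^{3/2}\to0$, then*

$$\Big\|\frac{X_t}{(\frac92\beta\gamma t)^{1/3}}-2\sin\Big(\frac13\arcsin\big(2\Phi(\xi)-1\big)\Big)\Big\|_2\to0. \tag{17}$$

*The limit has density $\frac34(1-x^2)_+$.*

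*Proof.* The limit in (17) is the variable $W$ of case (T), because it solves $(3W-W^3)/2=2\Phi(\xi)-1$.

Fix $\epsilon>0$, and let $t_\epsilon$ be the time at which $A=N_\epsilon$. Eventually Lemma 2 applies on all of $[t_\epsilon,t]$. On that interval, (7) and (9) give $\|D_s\|_2\le CA_s$. Integrating (15),

$$\|D_t\|_2^2+c_0\int_{t_\epsilon}^t\Gamma_s\,ds\le CN_\epsilon^2+C\epsilon\,t/A_t. \tag{18}$$

Now $t/A_t$ is a constant multiple of $A_t^2$, and $\epsilon$ is arbitrary. Hence $\|D_t\|_2=o(A_t)$. Since $\|u_t\|_2$ is constant, (17) follows. ∎

The density of $A_tW$ is the Barenblatt solution of the porous medium equation $\partial_t\rho=\frac12\beta\gamma\,\partial_x^2(\rho^2)$. That equation is a classical limit of repelling particles [16]. Here its coefficient $\gamma$ contains the variance $\omega_0$ generated by the updates.

### 3.5. Steady-state behavior of the ratings

To conclude uniformly in time we need two more estimates. They are proved in Appendices B and C.

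**Lemma 3.** *Let $(\xi,f)$ be a random pair with $\xi$ standard Gaussian and $E|f|<\infty$. Let $\kappa\ge1$ and $h=\mathcal L(\kappa(\xi-\xi'))$. Then*

$$\frac{c\,\phi(\xi)}\kappa\le E'h\le\frac1\kappa,\qquad \min_{m\in\mathbb R}E\big[h|f-m|\big]\le4\kappa\,E\big[h|f-f'|\big].$$

The minimum is attained at any median of $f$ under the weight $h$.

**Lemma 4.** *For all sufficiently large $v$ and all $t\ge v^{3/2}$, we have $\|X_t\|_4\le C\sqrt v$.*

**Theorem 3.** *Fix $\beta\in(0,4)$. Equation (12) has a unique root $\Lambda=\Lambda(\beta)$. In the infinite league, if $v\to\infty$ and $t/v^{3/2}\to\infty$, then*

$$\|X_t-\Lambda\theta^*\|_2=o(\sqrt v),\qquad d(t)/v\to(\Lambda-1)^2. \tag{19}$$

*Proof.* Use case (S), with $v$ large and $t\ge v^{3/2}$. By Lemma 4, $\|D\|_4\le CA$.

We first show that small dissipation forces $D$ to be small. Let $h=\mathcal L(a)=\mathcal L(A(\xi-\xi'))$. By (3),

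$$\delta g\ge\tfrac12h\,e^{-|u|-|u'|}\min(|\delta|,\delta^2).$$

Let $E_1$ denote expectation after tilting the law of each team by the normalized weight $e^{-|u|}$. Under $E_1$, the variable $\xi$ is still standard Gaussian. Separating $|\delta|\ge1$ from $|\delta|<1$, and using Cauchy–Schwarz with $E_1h\le1/A$, we get

$$E_1[h|\delta|]\le C\big(\Gamma+\sqrt{\Gamma/A}\big).$$

By sign symmetry, $0$ is a weighted median of $D$. Lemma 3 with $\kappa=A$ then gives

$$E\big[\phi(\xi)e^{-|u|}\,|D|/A\big]\le C\big(A\Gamma+\sqrt{A\Gamma}\big).$$

The weight $\phi(\xi)e^{-|u|}$ is positive and has a fixed law. So along any sequence with $A\Gamma\to0$, the ratio $D/A$ tends to zero in probability. By the $L^4$ bound it also tends to zero in $L^2$. Consequently, for each $\eta>0$ there is $c_\eta>0$ such that

$$\|D\|_2\ge\eta A\quad\Longrightarrow\quad\Gamma\ge c_\eta/A.$$

Apply Lemma 2 with $\epsilon$ small in terms of $\eta$. For large $v$, the quantity $\|D\|_2^2$ decreases at rate at least $c_0c_\eta/(2A)$ whenever it is at least $\eta^2A^2$. At time $v^{3/2}$ it is at most $CA^2$. It therefore falls to $\eta^2A^2$ within a further time $C_\eta v^{3/2}$ and never exceeds that level again. This proves (19).

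The argument applies to every root of (12), while $X_t$ does not depend on the root chosen. Hence the root is unique. ∎

### 3.6. Time-averaged loss

**Theorem 4.** *Fix $\beta\in(0,4)$ and $\vartheta\in(0,1)$. Let $\langle\cdot\rangle$ denote the average over $s\in[\vartheta t,t]$. In the regime of Theorem 2,*

$$\langle\ell(s)\rangle\sim c_*(\beta)\,\langle s^{-1/3}\rangle,\qquad c_*(\beta)=\frac15\Big(\frac{6\gamma^2}{\beta}\Big)^{1/3}. \tag{20}$$

*In the regime of Theorem 3,*

$$\langle\ell(s)\rangle\sim\Lambda\,\bar\ell_{\min}. \tag{21}$$

*Proof.* The loss of a game equals $\mathcal H(z)-zJ$. Also $\frac d{dt}EX^2=\beta E[zJ]+\beta^2EJ^2$. This gives the exact identity

$$\ell=E\mathcal H(z)+\beta EJ^2-\frac1\beta\frac d{dt}EX^2. \tag{22}$$

Put $\Gamma_1=\Gamma+E|\chi|$. In both regimes $\langle\Gamma_1\rangle=o(1/A_t)$. In case (T) this follows from (14) and (18). In case (S) it follows by integrating (15), because $\|D\|_2\le CA$ and $A^3=o(t)$.

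The variable $a$ is independent of $(u,u',Z)$ and has density $A^{-1}(p*p)(a/A)$. Dominated convergence, (10) and (11) give

$$A\,E\mathcal H(b)\to\frac{\pi^2}3\int p^2,\qquad A\beta\,EQ^2\to2\omega_\lambda\int p^2.$$

We now replace $(b,Q)$ by $(z,J)$. Since $\partial\mathcal H=-z\mathcal L$, we have $|\mathcal H(z)-\mathcal H(b)|\le(|b|+|\delta|)|g|$. If $|\delta|\ge|b|/2$, this is at most $3\delta g$. Otherwise $|g|\le|\delta|e^{-|b|/2}$, and it is at most $\frac32|b|e^{-|b|/4}\sqrt{\delta g}$.

The density of $b$ is at most $C/A$, and $E(J-Q)^2\le3\Gamma_1$. By Cauchy–Schwarz,

$$|E\mathcal H(z)-E\mathcal H(b)|+|EJ^2-EQ^2|\le C\big(\Gamma_1+\sqrt{\Gamma_1/A}\big).$$

Averaging (22) therefore yields

$$\langle\ell\rangle=\Big(\frac{\pi^2}3+2\omega_\lambda\Big)\Big(\int p^2\Big)\langle A^{-1}\rangle-\frac{EX_t^2-EX_{\vartheta t}^2}{\beta(1-\vartheta)t}+o(1/A_t).$$

In case (T), $\int p^2=3/5$, so the first term is $\frac65\gamma\langle A^{-1}\rangle$. Theorem 2 gives $EX_s^2\sim A_s^2/5$ at both endpoints, and $dA^2/ds=3\beta\gamma/A$. The subtracted term is thus asymptotic to $\frac35\gamma\langle A^{-1}\rangle$. The difference is (20).

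In case (S), the subtracted term is $O(v/t)=o(1/A)$. By (12), the first term is $\Lambda\pi^{3/2}/(6\sqrt v)$. Comparing with (2) gives (21). ∎

## 4. Discussion

We use the following bounds, which are derived in Appendix D:

$$\Lambda-1\ge\frac{3\beta}{2\pi^2},\qquad \Lambda-1\sim\frac{3\beta}{2\pi^2}\quad(\beta\to0), \tag{23}$$

$$\Lambda<2\ \text{ for }0<\beta\le2.58,\qquad \Lambda>2\ \text{ for }3.84\le\beta<4. \tag{24}$$

### 4.1. Convergence time

By Theorem 1, achieving $\bar d_k\le(1-\epsilon)^2\bar d_0$ with $0<\epsilon<1$ requires

$$t\ge\frac{\epsilon^3}{27B(1+B)^2}\,v^{3/2}.$$

For fixed step sizes, this exceeds the time constant of Section 2.2 by a factor of order $v$. No bounded adjustment rule closes the gap.

The exponent $3/2$ cannot be increased. Given $\epsilon>0$, (23) provides a $\beta$ with $(\Lambda-1)^2<\epsilon$. Theorem 3 then gives $d(t)\le\epsilon v$ for all large $v$ and all $t\ge C_\epsilon v^{3/2}$.

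### 4.2. Steady-state error and improvement over initialization

For $\beta<4$, formula (4) is bounded in $v$. By (19) and (23), the steady-state MSD per team in the infinite league is at least $(9\beta^2/(4\pi^4)-o(1))v$. Thus (4) cannot hold uniformly in $v$, even up to a constant factor. The leading error is a change of scale, and dividing the ratings by $\Lambda$ reduces the MSD to $o(v)$.

The prediction of [2] for the loss is more robust. By (21) and (23), the excess loss at large $v$ is $\frac12\beta E\mathcal L(z^*)$ to first order in $\beta$, as the linearized model gives.

For large $v$, the steady state of the infinite league improves on the initialization if $\Lambda<2$ and is worse if $\Lambda>2$. By (24), improvement holds for $\beta\le2.58$ and fails for $3.84\le\beta<4$. The condition in (5) admits every $\beta<4\sqrt2$ in this limit, so it is not sufficient.

### 4.3. Choice of the step size

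The recommended value in (5) satisfies $\beta_{\mathrm o,k}\le h_1/(2h_2)\le2\sqrt2$. Since $1/h_1\ge2/(M-1)$, it also satisfies $\beta_{\mathrm o,k}\,t\le1/(2h_2)=8\sqrt{2v+1}$. With this step size, Theorem 1 gives

$$\bar d_k\ge M\big(\sqrt v-15(2v+1)^{1/6}\big)_+^2\qquad\text{for all }M\text{ and }k.$$

The formula therefore removes only a fraction $O(v^{-1/3})$ of the initial MSD, however long the season is.

If the goal is prediction during the transient phase, (20) gives a guideline that depends on neither $v$ nor the horizon. Put $\psi_0=2\ln2-1$. Since $\psi_0\le\psi(x)\le\psi_0+x^2/4$, (11) gives

$$\frac{\beta\psi_0}2\le\omega_0\le\frac{2\beta\psi_0}{4-\beta}.$$

The lower bound implies $\gamma^2/\beta\ge\pi^2\psi_0/3$, so $c_*(\beta)\ge0.39$ on $(0,4)$. The upper bound gives $c_*(2)\le0.52$. Hence $\beta=2$ is within a factor $4/3$ of the best fixed step size in $(0,4)$.

## 5. Concluding remarks

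Under the assumptions of Section 2, the behavior of the Elo algorithm at large skill variance is as follows.

- Every bounded step-size rule needs $\Omega(v^{3/2})$ games per team to remove a fixed fraction of the MSD, in a league of any size.
- In the infinite league with fixed $\beta<4$, the ratings have a parabolic density of width of order $t^{1/3}$ when $1\ll t\ll v^{3/2}$, although the skills are Gaussian.
- In the same setting with $t\gg v^{3/2}$, one constant $\Lambda(\beta)$ gives both the inflation of the ratings and the ratio of the time-averaged loss to its minimum.

Theorems 2–4 take $M\to\infty$ first and give no error rates. They do not conflict with the empirical fit reported in [2] for $v\le3.7$. We have not determined the crossover at $t\asymp v^{3/2}$, the limits for $\beta\ge4$, or what step sizes growing with $v$ can achieve.

## Appendix A. Proof of Lemma 1

Drive the local process by a Poisson measure whose marks include an independent copy of the process, as in [14]. The jumps are bounded by $\beta$, and $\int|Q|\,da\le|V|+2$. Changing $u-u'$ by $\delta$ changes $Q$ by a function $g$ with $\int|g|\,da=|\delta|$. Hence Picard iteration converges in $L^1$ on bounded time intervals, and the solution is unique. Finite moments propagate by Gronwall's inequality. By (10) the mean is conserved, and we take it to be zero.

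Drive two centered solutions $u,\hat u$, with parameters $\lambda,\hat\lambda$, by the same marks. Put $n(t)=E(u_t-\hat u_t)^2$. Their difference has drift $-\beta(u-\hat u)$. By (3), $\int g^2da\le\delta^2/4$, and $E\delta^2=2n$. Thus

$$\frac{dn}{dt}\le-2\beta\Big(1-\frac\beta4\Big)n+3\beta^2|\lambda-\hat\lambda|\,E|Z|.$$

For $\lambda=\hat\lambda$, the flow is a strict contraction on centered laws in the quadratic Wasserstein metric. This gives a unique invariant law, which is symmetric by uniqueness. For $\lambda\ne\hat\lambda$, the inequality shows that $\omega_\lambda$ is continuous in $\lambda$.

Start the process from zero. For even $j\ge2$, (10) and $\psi(x)\le1+|x|$ give

$$\frac d{dt}Eu^j\le-j\beta Eu^j+C_{j,\lambda}\big(1+E|u|^{j-1}\big).$$

All moments therefore stay bounded, and $\mu_\lambda$ has all moments by Fatou's lemma. Stationarity of $Eu^2$ is (11).

Finally, (11) and $\psi(x)\le1+|x|$ give $\omega_\lambda\le C(1+\lambda)$. The continuous function $\lambda^2-1-6\omega_\lambda/\pi^2$ is negative at $\lambda=1$ and positive for large $\lambda$. So (12) has a root $\Lambda>1$. ∎

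## Appendix B. Proof of Lemma 3

We smooth $f$ and apply a one-dimensional isoperimetric inequality, in the spirit of conductance bounds for random walks [17]. Put

$$H(x)=E\mathcal L(\kappa(x-\xi')),\qquad S(x)=E\big[\mathcal L(\kappa(x-\xi'))f'\big]/H(x).$$

We have $H(x)=\kappa^{-1}E\phi(x-Z/\kappa)$. The bounds on $E'h=H(\xi)$ follow from $\phi\le1$ and $\phi(x-s)+\phi(x+s)\ge2\phi(x)e^{-s^2/2}$.

Let $\mathcal E=E[h|f-f'|]$. By Jensen's inequality, $E[H(\xi)|f-S(\xi)|]\le\mathcal E$. Since $|\partial\mathcal L|\le\mathcal L$, every real $m$ satisfies

$$H(x)|\partial S(x)|\le\kappa E\big[\mathcal L(\kappa(x-\xi'))|f'-S(x)|\big]\le2\kappa E\big[\mathcal L(\kappa(x-\xi'))|f'-m|\big].$$

Take $(x,m)=(\xi,f)$ and average. This gives $\int|\partial S|H\phi\le2\kappa\mathcal E$.

As a convolution of symmetric unimodal functions, $H$ is even and nonincreasing on $[0,\infty)$. The Gaussian Mills ratio is at most $\sqrt{\pi/2}$ there. Hence $\int_x^\infty H\phi\le\sqrt{\pi/2}\,H(x)\phi(x)$ for $x\ge0$. By Fubini's theorem on each half-line,

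$$\int|S-S(0)|H\phi\le\sqrt{2\pi}\,\kappa\mathcal E.$$

Therefore $E[h|f-S(0)|]\le(1+\sqrt{2\pi}\,\kappa)\mathcal E\le4\kappa\mathcal E$. ∎

## Appendix C. Proof of Lemma 4

Exponential Lyapunov functions are also used in [7], [8]. Here the drift degenerates in the Gaussian tails, so we first bound a time average and then remove the averaging.

*Step 1: one game.* Put $U=X-\theta^*$ and $Y=e^{\alpha U}$, with $0<\alpha\le1/4$. In this appendix, let

$$z^*=\sqrt v(\xi-\xi'),\qquad h=\mathcal L(z^*),\qquad \delta=U-U',\qquad g=\sigma(z)-\sigma(z^*).$$

We have $Y+Y'=2\sqrt{YY'}\cosh(\alpha\delta/2)$. A game preserves $YY'$ and replaces $\delta/2$ by $\delta/2-\beta g+\beta\zeta$, where $\zeta=y-\sigma(z^*)$.

Given the two teams, $\zeta$ has mean zero and variance $h$. The conditional mean of $e^{\pm\alpha\beta\zeta}$ is therefore at most $1+\alpha^2\beta^2h$. With $c_1=\min(\beta,4-\beta)$, (3) gives

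$$|\delta/2-\beta g|\le|\delta|/2-c_1|g|.$$

For $0\le r\le\min(x,1)$ we have $\cosh x-\cosh(x-r)\ge r\sinh(x-r/2)\ge\frac r3\sinh x$. Apply this with $x=\alpha|\delta|/2$ and $r=c_1\alpha|g|$. The conditional mean change of $Y+Y'$ is then at most

$$\alpha^2\beta^2h(Y+Y')-\tfrac13c_1\alpha|g|\,|Y-Y'|.$$

If $|\delta|\ge1$, then $|g|\ge h/2$. Otherwise $|Y-Y'|\le\alpha(Y+Y')$. It follows that

$$\frac d{dt}EY\le C_2\alpha^2E[hY]-c_2\alpha E\big[h|Y-Y'|\big],$$

where $c_2,C_2>0$ depend only on $\beta$.

*Step 2: a time average.* By sign symmetry, $1$ is a median of $Y$ under the weight $h$. Lemma 3 gives $E[hY]-Eh\le4\sqrt v\,E[h|Y-Y'|]$. Choose $\alpha=c_2/(8C_2\sqrt v)$, which is at most $1/4$ for large $v$. Then

$$\frac d{dt}EY\le C_2\alpha^2\big(2Eh-E[hY]\big).$$

Here $EY_0=e^{\alpha^2v/2}\le C$ and $Eh\le v^{-1/2}$. Integrate over $[0,t]$, and use sign symmetry and the lower bound on $E'h$. For $t\ge v^{3/2}$ this gives

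$$\frac1t\int_0^tE\big[\phi(\xi)e^{\alpha|U_s|}\big]ds\le C.$$

For $x\ge0$ we have $x^4\le\xi^8+C\phi(\xi)e^x$, as is seen by separating $x\le\xi^2$ from $x>\xi^2$. Taking $x=\alpha|U_s|$, we conclude that $t^{-1}\int_0^t\|X_s\|_4\,ds\le C\sqrt v$.

*Step 3: a fixed time.* Run two solutions of (6) with the same skills, games and outcomes, and let $\Delta$ be their difference. By (3), a game maps $(\Delta,\Delta')$ to

$$\big((1-q)\Delta+q\Delta',\ q\Delta+(1-q)\Delta'\big)\qquad\text{for some }q\in[0,\beta/4].$$

By convexity, $E\Delta^4$ does not increase. Start one solution from zero and the other from the law of $(\xi,X_{t-s})$. After time $s$ we obtain $\|X_t\|_4\le\|X_s\|_4+\|X_{t-s}\|_4$. Averaging over $s\in[0,t]$ and using Step 2 finishes the proof. ∎

## Appendix D. Derivation of (23) and (24)

Write $\omega=\omega_\Lambda$. By (11) and (12),

$$2\omega=(\Lambda^2-1)\pi^2/3=\beta E\psi(V). \tag{25}$$

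*Lower bound on $\Lambda$.* Direct integration gives $\psi(x)=E|x-Z'|-1$ and $E|Z-Z'|=2$. The convex function $\lambda\mapsto E\psi(\lambda Z)$ thus has value $1$ at $\lambda=1$. Its slope there is $E[Z\operatorname{sign}(Z-Z')]=1$. By Jensen's inequality,

$$E\psi(V)\ge E\psi(\Lambda Z)\ge\Lambda.$$

Now (25) gives $2(\Lambda-1)\ge\Lambda-1/\Lambda\ge3\beta/\pi^2$.

*Upper bound on $\Lambda$.* The function $\psi(\sqrt x)$ is positive and concave, and $EV^2=\pi^2/3+4\omega$. Hence

$$\beta\ge\frac{2\omega}{\psi\big(\sqrt{\pi^2/3+4\omega}\big)},$$

and the right side increases with $\omega$. As $\beta\to0$, it follows that $\omega\to0$ and $E\psi(V)\to1$. With (25), this completes (23).

If $\Lambda\ge2$, then $\omega\ge\pi^2/2$, so $\beta\ge\pi^2/\psi(\pi\sqrt{7/3})>2.58$. This is the first part of (24).

*Step sizes near $4$.* Suppose that $\Lambda\le2$, so that $\omega\le\pi^2/2$. Put $m_4=Eu^4$. Stationarity of the fourth moment reads

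$$4m_4=6\beta E[u^2\psi(V)]+4\beta^2E\Big[u\int Q^3da\Big]+\beta^3E\int Q^4da.$$

The middle term is nonpositive, because $u$ is centered and $\int Q^3da$ decreases in $u$. Since $\psi$ is convex and $1$-Lipschitz, $E[\psi(V)\mid u]\le E\psi(V)+|u|$. Using also $Q^4\le Q^2$ and (25), we get

$$4m_4\le12\omega^2+6\beta\sqrt{\omega m_4}+2\beta^2\omega.$$

With $\beta<4$ and $\omega\le\pi^2/2$, this quadratic inequality gives $m_4/\omega<75$. So $\Delta=u-u'$ satisfies

$$E\Delta^4/E\Delta^2=m_4/\omega+3\omega<90.$$

Proschan [18] proved that a convex combination $T$ of independent copies of a symmetric log-concave variable $Z$ satisfies $\Pr\{|T|\le r\}\ge\Pr\{|Z|\le r\}$ for all $r\ge0$. Since $\Lambda+1\le3$, the variable $N=\Lambda Z-Z'$ therefore satisfies

$$\Pr\{|N|\le r\}\ge\tanh(r/6)\ge r/\sqrt{36+r^2}.$$

Consequently,

$$E|x+N|-E|N|=\int_0^{|x|}\Pr\{|N|\le r\}\,dr\ge\frac{x^2}{6+\sqrt{36+x^2}}.$$

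The function $s\mapsto1/(6+\sqrt{36+s})$ is convex and decreasing. Take $x=\Delta$ and apply Jensen's inequality under the weight $\Delta^2$. This gives $E\psi(V)\ge\Lambda+2\omega/(6+\sqrt{126})$. By (25),

$$\frac1\beta\ge\frac{3\Lambda}{\pi^2(\Lambda^2-1)}+\frac1{6+\sqrt{126}}\ge\frac2{\pi^2}+\frac1{6+\sqrt{126}}>\frac1{3.84}.$$

This proves the second part of (24). ∎
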